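# A Sharp Concavity Threshold for Graph Selection with the Validation-Tuned Log-Shift Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-shift penalty of Zhu and Barber estimates several Gaussian graphical models with little shrinkage of strong edges, and its objective is convex when the penalty is not too concave. In practice it is tuned by held-out likelihood. We ask whether this tuning finds the true graph. The answer is decided by the ratio $\mu=\gamma/(n\beta)$ of the penalty's curvature to the sample size. If $\mu>1$, the probability of exact recovery tends to one, with a validation set no larger than the training set. If $\mu<1$, as it is whenever the objective is convex, this probability tends to a universal constant below $1/2$, and failures carry on the order of $\log p$ false edges. The results concern global minimizers, allow $p\gg n$, and need no incoherence condition.

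## 1 Introduction and background

A Gaussian graphical model (GGM) on $p$ variables joins $i$ and $j$ when the precision matrix has $\Omega_{ij}\neq0$. Suppose that we have $n$ observations from each of $K$ such models, with sample covariance or correlation matrices $S^{(k)}$. The negative log-likelihood of $\Omega=(\Omega^{(1)},\dots,\Omega^{(K)})$ is
$$\ell(\Omega)=\frac n2\sum_k\Big[\operatorname{tr}(S^{(k)}\Omega^{(k)})-\log\det\Omega^{(k)}\Big].$$
For a pair $e=\{i,j\}$, write $\Omega_e=(\Omega^{(1)}_{ij},\dots,\Omega^{(K)}_{ij})$.

**The log-shift penalty.** Zhu and Barber [17] estimate $\Omega$ by minimizing
$$F(\Omega)=\ell(\Omega)+\gamma\sum_e\beta\log\big(1+f(\Omega_e)/\beta\big)\quad\text{over}\quad 0\prec\Omega^{(k)}\preceq bI,\tag{1}$$
where $f=\nu\|\cdot\|_1+(1-\nu)\|\cdot\|_2$ and $\nu\in[0,1]$. They identify two advantages. First, $F$ is convex when $\beta$ is large enough relative to $\gamma/n$. Second, in their simulation, the fit with the best likelihood on a validation set of the same size has both a small error and nearly the right number of edges.

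It is natural to ask whether these advantages are compatible. *Does held-out likelihood select the true graph, and can it do so while the objective is convex?*

**Contributions.** We show that validation selects the true graph with probability tending to one if $\gamma/(n\beta)$ is held above 1. If it is held below 1, the probability tends to a constant $\pi_*\in(0,1/2)$, which depends on neither the true model nor $K,\nu,b$, nor the ratio itself. Convexity forces the second case. We also find the limit law of the number of false edges, and show that searching over $\beta$ as well as $\gamma$ can make the success probability arbitrarily small.

### 1.1 Outline

Section 2 defines the procedure, explains the role of concavity, and discusses earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Tuning by held-out likelihood

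For each $k$, let $X^{(k)}$ and $X'^{(k)}$ be $n\times p$ training and validation samples from the same centered Gaussian distribution. All $2K$ samples are independent. We standardize both samples with the training variances. Omitting $k$,
$$D=\frac{\operatorname{diag}(X^\top X)}{n-2},\qquad S=\frac{D^{-1/2}X^\top XD^{-1/2}}{n-2},\qquad S'=\frac{D^{-1/2}X'^\top X'D^{-1/2}}{n}.$$
Thus $S$ is the sample correlation matrix, and $D^{-1}$ is unbiased for the inverse variances. The validation score $V$ is $\ell$ with $S'$ in place of $S$.

Fix the *concavity*
$$\mu=\frac{\gamma}{n\beta}>0 .$$
For each $\gamma$ in a grid $\Gamma$, the *fit* is any global minimizer of (1) with $\beta=\gamma/(n\mu)$, chosen as a measurable function of $S$. Let $\widehat\Omega$ be the fit with the smallest $V$, with ties broken arbitrarily, and let $\widehat E=\{e:\widehat\Omega_e\ne0\}$.

### 2.2 Concavity and the size of false edges

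Start from a diagonal matrix just below $bI$ and increase one off-diagonal entry from zero. The second derivative of $F$ is then close to $n/b^2-\gamma/\beta$. Hence
$$F\text{ convex}\ \Longrightarrow\ \mu\le 1/b^2 .\tag{2}$$
An inverse correlation matrix has operator norm at least 1. So any $b$ that leaves room for the truth has $b>1$, and convexity implies $\mu<1$. Conversely, the argument of [17, Theorem 1] gives convexity when $\mu\le1/(L^2b^2)$, where $L$ is the Lipschitz constant of $f$. (The statement there allows twice this value, which (2) rules out when $L=1$.)

The value $\mu=1$ has a different meaning. By Lemma 1, every fit at which the spectral constraint is inactive satisfies
$$\Omega_e=0\qquad\text{or}\qquad f(\Omega_e)\ge\beta(\sqrt\mu-1).\tag{3}$$

Informally, when $\mu>1$ a false edge must enter with a jump, and the jump costs order $\log p$ in held-out likelihood. When $\mu<1$, false edges enter with tiny weights, and whether they help or hurt is decided by noise in the validation set.

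### 2.3 Other related work

In fixed dimension, Shao [12] showed that cross-validation selects a linear model consistently when the validation fraction tends to one, and that leave-one-out validation does not. Tuning for prediction is known to give inconsistent selection for the Lasso [8, 11], as does generalized cross-validation for SCAD [14]. Remedies include information criteria [5] and refitting on a vanishing fraction of the data [4]. The idea that reduced shrinkage makes prediction tuning sparser appears in [10].

Oracle results for concave penalties [7, 9, 16] prescribe the penalty level in advance. They do not describe the narrow range of levels at which the first false edges enter, and this range decides the outcome of validation. We know of no earlier sharp threshold or limit law for the graph selected by validating a concave penalty.

Several ideas in the proofs are borrowed. In an orthogonal design, $\mu=1$ is the familiar boundary between continuous and discontinuous thresholding [3]. The combination of random rounding with a likelihood-ratio bound follows Barron et al. [1]. Rounding turns an $\ell_0$ penalty into the capped quadratic penalty studied in [13]. Lemma 4 is a null-consistency argument in the sense of [16]. Our use of Gaussian approximation for extreme covariances follows [2].

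## 3 Convexity and selection

Let $\Sigma^{(k)}$ be the true correlation matrices and $\Omega^{*(k)}$ their inverses. Fix $K,\nu,\mu,b$ and $\theta,\varepsilon\in(0,1)$, and let $n\to\infty$ under the following assumptions.

- **(A1)** $\theta I\preceq\Omega^{*(k)}\preceq(b-\theta)I$. The $K$ graphs have a common edge set $E$, on which $|\Omega^{*(k)}_{ij}|\ge\theta$.
- **(A2)** $p\ge n^\varepsilon$, $\log p=n^{o(1)}$, and $s=|E|$ satisfies $1\le s\le n^{1-\varepsilon}$.
- **(A3)** $\Gamma\subset(0,\infty)$ is deterministic, has $n^{o(1)}$ points, and meets every interval $[x,(1+\delta_n)x]\subset[\sqrt n,n]$, where $\delta_n=o(1/\log p)$.

A geometric grid on $[\sqrt n,n]$ with ratio $1+(\log p)^{-2}$ satisfies (A3). The grid may also contain arbitrarily small or large values. Let $\widetilde\Omega$ be the oracle estimator, which minimizes $\ell$ with all entries outside $E$ and the diagonal set to zero.

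### 3.1 Above the threshold

**Theorem 1.** *Under (A1)–(A3), if $\mu>1$, then*
$$\mathbb P(\widehat E=E)\to1\qquad\text{and}\qquad\|\widehat\Omega-\widetilde\Omega\|_F=O_P(n^{-1/2}).$$

Thus one data-driven tuning value gives both exact selection and oracle estimation. The distance to the oracle does not grow with $p$ or $s$.

### 3.2 Below the threshold

Let $W$ be a standard Brownian motion and $\xi$ an independent standard normal variable. Define
$$G(a)=\int_0^a\frac{W(r)}r\,dr,\qquad M=\max_{a\ge0}\{G(a)-a\},\qquad \pi_*=\mathbb P\big(\xi>\sqrt M\big).$$
Almost surely $0<M<\infty$ and the maximizer $a_*$ is unique. In particular, $0<\pi_*<1/2$.

**Theorem 2.** *Under (A1)–(A3), if $\mu<1$, then $\mathbb P(\widehat E\supseteq E)\to1$ and $\|\widehat\Omega-\widetilde\Omega\|_F=O_P(n^{-1/2})$, but*
$$\mathbb P(\widehat E=E)\to\pi_*\qquad\text{and}\qquad\frac{|\widehat E\setminus E|}{\log p}\ \xrightarrow{\ d\ }\ 4(1-\mu)^2\,a_*\,\mathbf 1\{\xi<\sqrt M\}.$$

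By (2), this covers every concavity for which the objective is convex. The limit describes a contest between two ways of fitting validation noise. Shrinking the true edges improves the score by at most $\xi_+^2$, while adding small false edges improves it by at most $M$. The true graph is selected when the first gain is larger.

### 3.3 Tuning both parameters

For $\mu<1$, put
$$M_\mu=\max_{a\ge0}\Big\{\frac{G(a)}{1-\mu}-\frac a{(1-\mu)^2}\Big\}.$$
By Brownian scaling, each $M_\mu$ has the law of $M$.

**Theorem 3.** *Assume (A1)–(A3), and minimize $V$ over $(\gamma,\mu)\in\Gamma\times\mathcal M$, where $\mathcal M\subset(0,\infty)\setminus\{1\}$ is fixed and finite. If $\min\mathcal M>1$, then $\mathbb P(\widehat E=E)\to1$. Otherwise*
$$\mathbb P(\widehat E=E)\to\mathbb P\Big(\xi>\max_{\mu\in\mathcal M,\ \mu<1}\sqrt{M_\mu}\Big)\le\pi_* .$$
*If $\mathcal M$ contains $1-2^{-j}$ for $j=1,\dots,m$, this limit tends to zero as $m\to\infty$.*

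So offering strongly concave fits to the validation step is not enough. The weakly concave fits have to be withheld.

## 4 Discussion

A convex log-shift objective is sufficient for validation to deliver oracle-quality estimates, but not for it to deliver the true graph. Exact selection is restored by holding $\gamma/(n\beta)$ above 1 on standardized data. This rule involves no unknown quantity.

We have not treated the boundary $\mu=1$, vanishing edge weights, or graphs with more than $n^{1-\varepsilon}$ edges. The simulation in [17] has more edges than observations, so it lies outside our assumptions. Finally, the theorems concern global minimizers. Whether majorization-minimization behaves in the same way when $F$ is nonconvex remains open.

## A Proofs

**Conventions.** By scale invariance, take the true variances to be 1. Statements about the data hold with probability tending to one, simultaneously over the grid. Constants $C,c>0$ depend only on the fixed parameters. We write $\eta$ for $n^{-c}$, where $c$ may decrease from line to line, so $\eta$ absorbs any power of $\log p$. The Euclidean norm on $\mathbb R^K$ is $|\cdot|$, and $|x|\le f(x)\le\sqrt K|x|$.

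**Geometry.** We multiply $K$-tuples of matrices blockwise and use the inner product $\langle U,U'\rangle=\frac12\sum_k\operatorname{tr}(U^{(k)}U'^{(k)})$, with norm $\|\cdot\|$. By (A1), all degrees are at most $b^2/\theta^2$. Hence the set $\mathcal N$ of non-edges has size $N\sim p^2/2$. Let $J$ be the set of non-isolated vertices, so that $|J|\le2s$, and let $U_J$ be the $J\times J$ block of $U$ padded with zeros.

Let $\mathcal L$ be the space of symmetric tuples vanishing on $\mathcal N$. Put $HU=\Sigma U\Sigma$ and $\|U\|_H^2=\langle U,HU\rangle$, and let $\Pi$ be the $H$-orthogonal projection onto $\mathcal L$. The residual $U-\Pi U$ depends only on $u=(U_e)_{e\in\mathcal N}$. We denote it by $u^\perp$ and define $Q$ by $\|u^\perp\|_H^2=u^\top Qu$. The matrix $Q$ does not couple different graphs, and its eigenvalues lie in $[b^{-2},\theta^{-2}]$.

**Noise.** Let $Y=\sqrt n(X^\top X/n-\Sigma)$, and define $Y'$ likewise. For fixed $U$, the variable $\langle Y,U\rangle$ has variance $\|U\|_H^2$. Bernstein's inequality for Gaussian quadratic forms gives
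$$\mathbb P\big(\langle Y,U\rangle>y\|U\|_H\big)\le\exp\Big(-\frac{y^2}{2(1+Cy/\sqrt n)}\Big).\tag{4}$$
So all entries of $Y$ and $\sqrt n(D-I)$ are $O(\sqrt{\log p})$. Also, uniformly over any $n^{o(1)}$ tuples $U$,
$$|\langle Y,U\rangle|,\ |\langle Y',U\rangle|=o(\sqrt{\log p})\,\|U\|.\tag{5}$$
For $Y$ these tuples must be deterministic. For $Y'$ they may depend on the training data.

Set $A=-\Pi H^{-1}Y$ and $Z_e=-(Y+HA)_e$ for $e\in\mathcal N$. Then $Z\cdot u=-\langle Y,u^\perp\rangle$, so $Z$ has covariance $Q$. If $\nu=0$, let $R_e=|Z_e|$ and $v_e=Z_e/|Z_e|$. If $\nu>0$, let $R_e=\|Z_e\|_\infty$, and let $v_e$ be a signed coordinate vector with $Z_e\cdot v_e=R_e$. In both cases $f(v_e)=|v_e|=1$.

Let $R$ be the corresponding norm of an $N(0,I_K)$ vector. Define $t_0$ by $N\,\mathbb P(R>t_0)=t_0^2$, and put
$$t(a)=t_0-\frac{\log a}{t_0},\qquad t_-=t(t_0^4),\qquad\tau=t_--\frac1{t_0}.$$
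Both $t_0^2$ and $\tau^2$ equal $2\log N+O(\log\log p)\sim4\log p$.

**Fits.** Index the grid by $t=\gamma/\sqrt n$, and write $\Omega=\widetilde\Omega+U/\sqrt n$. Call $\Omega$ *local* if $\|U\|^2\le m_0:=n^{1-\varepsilon/2}$. Its validation gain is $\Delta=V(\widetilde\Omega)-V(\Omega)$. The penalty on a non-edge is $\rho_t(f(u_e))$, where
$$\rho_t(y)=\frac{t^2}\mu\log\Big(1+\frac{\mu y}t\Big).$$
Let $P_E$ be the part of the penalty on $E$. Define the deterministic tuples $g_t=n^{-1/2}\nabla P_E(\Omega^*)$ and $h_t=\Pi H^{-1}g_t$. By (A1),
$$(g_t)_e=\frac{\gamma\beta}{\sqrt n}\,\frac{\nabla f(\Omega^*_e)}{\beta+f(\Omega_e^*)}\quad(e\in E),\qquad\|h_t\|\asymp\|g_t\|\asymp\frac{\gamma\beta}{1+\beta}\sqrt{\frac sn}.\tag{6}$$

### Proof of Theorem 1

We use Lemmas 1–4 below. The first two steps hold for every $\mu$.

With $t_1$ from Lemma 4, the grid contains some $t\in[t_1,2t_1]$. Its fit has $u=0$ and $\|h_t\|\le\eta$, so $\Delta=o(1)$ by Lemma 2(b). Lemma 2(c) then shows that, for each fixed $\delta>0$,
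$$\text{the selected fit has }\|U\|^2<\delta\log p.\tag{7}$$
In particular, the selected fit is local and contains $E$.

Next consider any local fit with $u=0$ and $\|h_t\|\le\log p$. Since $\gamma=n\mu\beta$, (6) gives $\beta\le\eta$. Hence $h_t=\gamma\beta h+O(\eta)$, where $h$ is defined like $h_t$ from the entries $n^{-1/2}\nabla f(\Omega_e^*)/f(\Omega_e^*)$. Note that $h$ depends on neither $t$ nor $\mu$. Lemma 2(b) and (5) give
$$\Delta=\sqrt2\,\xi_nr-\frac{r^2}2+o(1),\qquad r=\gamma\beta\|h\|_H,\qquad\xi_n=\frac{\langle Y'-Y,h\rangle}{\sqrt2\,\|h\|_H},\tag{8}$$
and $\|U\|\le Cr+\eta$. Here $\xi_n$ has mean 0 and variance 1.

Now let $\mu>1$. Lemma 3(c) gives $\max_eR_e\ge t_0$. For small $\delta$, (7) and (10) therefore force the selected $t$ to be at least $\sqrt{\log p}$. By (3), a false edge would have $|u_e|\ge t(\sqrt\mu-1)/(\mu\sqrt K)$. This contradicts (7) for small $\delta$, so $\widehat E=E$. Finally, (8) and $\Delta\ge-o(1)$ give $r=O_P(1)$. ∎

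**Lemma 1.** *For an array $\omega$ of off-diagonal entries, let $\bar\ell(\omega)$ be the minimum of $\ell$ over the diagonals, without the spectral constraint. Then $\bar\ell$ is smooth, and its Hessian in any one block $\omega_e$ is at most $nI_K$. Moreover, (3) holds, and all diagonal entries of $Q$ are at most 1.*

*Proof.* As a function of the diagonals, $\ell$ is strictly convex and diverges at the boundary of its domain and at infinity. Its minimizer $\Theta(\omega)$ is smooth by the implicit function theorem. Because $S_{ii}=1$, it does not depend on the data, and $\Theta^{-1}$ has unit diagonal.

Fix $e=\{i,j\}$ and a unit vector $v\in\mathbb R^K$, and let $r_k=(\Theta^{(k)})^{-1}_{ij}$. Add to the $\{i,j\}$ block of $\Theta^{(k)}$ the matrix
$$xv_k\begin{pmatrix}-r_k&1\\1&-r_k\end{pmatrix}.$$
Along this line, $\ell$ majorizes $\bar\ell$ and touches it at $x=0$. Its second derivative there is $n\sum_kv_k^2(1-r_k^2)^2\le n$. This proves the Hessian bound. The same computation at $\Omega^*$ bounds the diagonal of $Q$.

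At a fit with inactive constraint and $\Omega_e\neq0$, take $v=\Omega_e/|\Omega_e|$. The second-order condition gives
$$n\ge\frac\gamma\beta\,\frac{f(v)^2}{(1+f(\Omega_e)/\beta)^2}.$$
Since $f(v)\ge1$, this implies (3). ∎

**Lemma 2.**

*(a) We have $\|\widetilde\Omega-\Omega^*\|\le\eta$, and every feasible $\Omega$ satisfies*
$$\ell(\Omega)-\ell(\widetilde\Omega)=B(U)-\widetilde Z\cdot u,\qquad\max_e|\widetilde Z_e-Z_e|\le\eta,\qquad B(U)\ge\frac{\|U\|^2}{2b^2}.\tag{9}$$
*If $\Omega$ is local, then $B(U)=\frac12(1+O(\eta))\|U\|_H^2$.*

*(b) A local fit contains $E$, has inactive constraint, and satisfies*
$$\Pi U=-h_t+O(\eta\|U\|),\qquad\sum_{e\in\mathcal N}(R_e-t-\eta)_+^2\le C\|U\|^2,\tag{10}$$
$$\Delta=\Big[-\langle Y',u^\perp\rangle-\tfrac12u^\top Qu\Big]+\Big[\langle Y'-Y,h_t\rangle-\tfrac12\|h_t\|_H^2\Big]+O\big(\eta(1+\|U\|^2)\big).\tag{11}$$

*(c) For fixed $\delta>0$, every fit with $\|U\|^2\ge\delta\log p$ has $\Delta\le-c\|U\|^2$.*

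*Proof.* (a) The tuple $\Xi=D^{-1/2}\widetilde\Omega D^{-1/2}$ maximizes over $\mathcal L$ the likelihood based on $X^\top X/(n-2)$. Outside $J$ it equals $D^{-1}$.

By (4), the entries of $A$ are $O(\sqrt{\log p})$. Since degrees are bounded, $\|A\|_{\rm op}\le C\sqrt{\log p}$ and $\|A_J\|\le C\sqrt{s\log p}$. Also, $Y+HA$ vanishes on $E$ and the diagonal. So at $\Omega^*+A/\sqrt n$, the likelihood equations on $J$, multiplied by $\sqrt n$, have residual norm at most
$$C\|A\|_{\rm op}\|A_J\|/\sqrt n+C\sqrt{s/n}\le\eta.$$
Strong convexity near $\Omega^*$ shows that $\Xi$ exists and that
$$\sqrt n(\Xi-\Omega^*)_J=A_J+O(\eta),\qquad\sqrt n(\Sigma-\Xi^{-1})_J=HA_J+O(\eta).\tag{12}$$
As $\widetilde\Omega=\Omega^*$ outside $J$, this gives $\|\widetilde\Omega-\Omega^*\|\le\eta$. It also gives the bound on $\widetilde Z=\sqrt n(\widetilde\Omega^{-1}-S)$.

The remainder $B$ is the Bregman divergence of $\ell$. Its Hessian in $U$ is $U\mapsto\Omega^{-1}U\Omega^{-1}$, which yields both claims about $B$.

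(b) The first two claims follow from (A1). Put $T=\sqrt n(\widetilde\Omega^{-1}-\Omega^{-1})=\widetilde\Omega^{-1}U\Omega^{-1}$, and let $g=n^{-1/2}\nabla P_E(\Omega)$. Stationarity says that
$$T=-g\ \text{ on $E$ and the diagonal},\qquad\widetilde Z_e-T_e\in\rho_t'(f(u_e))\,\partial f(u_e)\ \text{ on }\mathcal N.\tag{13}$$
Both inverses are within $\eta$ of $\Sigma$ in Frobenius norm. So $T-HU$ has *nuclear* norm $O(\eta\|U\|)$. By (6) and the smoothness of $f$ near each $\Omega_e^*$, we have $\|g-g_t\|\le\eta\|g_t\|/\sqrt s$. Thus $\|g_t\|\le C\|U\|$, and the first part of (10) follows. The second part follows from (13), because $\rho_t'\le t$ and subgradients of $f$ have size at most 1 in the norm defining $R_e$.

For any fit, put $\check U=D^{-1/2}UD^{-1/2}$. Then, exactly,
$$-\Delta=B(U)+\langle Y',\check U\rangle+\sqrt n\,\langle(\Sigma-\Xi^{-1})_J,\check U\rangle+\frac{\sqrt n}2\sum_k\sum_{i\notin J}\Big(\frac1{D^{(k)}_{ii}}-1\Big)U^{(k)}_{ii}.\tag{14}$$
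Here $\|\check U-U\|\le C\sqrt{\log p/n}\,\|U\|$. For a local fit, the third term equals each of the following, up to $O(\eta\|U\|)$:
$$\langle A_J,HU\rangle,\qquad\langle A_J,T\rangle=-\langle A,g\rangle,\qquad-\langle A,g_t\rangle=\langle Y,h_t\rangle.$$
These three steps use, in order, (12), the nuclear norm bound, and the bound on $g-g_t$.

For $i\notin J$, stationarity gives $(\Omega^{-1})_{ii}=1$ in each graph. So
$$0\le\Omega_{ii}-1=\Omega_{i,-i}(\Omega_{-i,-i})^{-1}\Omega_{-i,i}\le\frac Cn\sum_{j\ne i}U_{ij}^2 .$$
The last term of (14) is therefore $O(\eta\|U\|^2)$. Substituting $U=u^\perp-h_t+O(\eta\|U\|)$ and using (5) proves (11).

(c) For local fits, use (5), (10) and (11). For the other fits, $\|U\|^2>m_0$, so the second and third terms of (14) are $o(\|U\|^2)$.

The variables $D^{(k)}_{ii}$ with $i\notin J$ are independent of one another and of $S$, since the length of a standard Gaussian vector is independent of its direction. Given $S$, the last term of (14) thus has mean zero and variance at most $C\|U\|^2$. It exceeds $\|U\|^{3/2}$ in absolute value with probability at most $Cm_0^{-1/2}$. A union bound over the grid and (9) finish the proof. ∎

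**Lemma 3.** *Let $\mathcal T=\{e\in\mathcal N:|Z_e|>\tau\}$ and $\Lambda(a)=t_0^{-2}\,\#\{e:R_e>t(a)\}$.*

*(a) We have $|\mathcal T|\le(\log p)^C$, $\max_e|Z_e|\le\tau+o(1)$ and $Q_{\mathcal T\mathcal T}=I+O(\eta)$. For each $e$, either $|Z_e|\le(1-c)\tau$ or all entries of $Q$ between $e$ and $\mathcal T\setminus\{e\}$ are $O(\eta)$.*

*(b) For every $u$ supported on at most $m_0$ pairs,*
$$2Z\cdot u-u^\top Qu\le\sum_{e:\,u_e\neq0}\tau_e^2+\eta,\qquad\text{where }\tau_e=\max\{\tau,\ Z_e\cdot u_e/|u_e|\}.$$

*(c) For fixed $\delta>0$, $\Lambda(a)/a\to1$ in probability, uniformly on $[\delta,t_0^4]$. There is a training event $\mathcal E$, with probability tending to one, such that $\mathbb E[\Lambda(a)\mathbf 1_{\mathcal E}]\le Ca$ for all $0<a\le t_0^4$.*

*Proof.* For $\mathcal A\subset\mathcal N$, let $\chi(\mathcal A)=Z_{\mathcal A}^\top Q_{\mathcal A\mathcal A}^{-1}Z_{\mathcal A}$. This is the maximum of $2Z\cdot u-u^\top Qu$ over $u$ supported on $\mathcal A$.

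Take a $(\log p)^{-1/2}$-net of the $Q$-unit sphere on $\mathcal A$. The maximum of $Z\cdot u$ over the net is at least $(1-1/(2\log p))\sqrt{\chi(\mathcal A)}$. So (4) gives, for $|\mathcal A|=m\le m_0$ and $x\le5\log p$,
$$\mathbb P\big(\chi(\mathcal A)\ge mx\big)\le(C\log p)^{Km}e^{-mx/2}.\tag{15}$$

Let $\kappa=n^{-c_1}$ with $c_1$ small. By (A2), $1/\kappa$ is at most a small power of $p$. Call two pairs *linked* if some entry of $Q$ between them exceeds $\kappa$ in absolute value. Since $Q$ has bounded norm, each pair has at most $C\kappa^{-2}$ links.

Call a pair *regular* if its $K$ diagonal entries in $Q$ are at least $1-\kappa$. An off-diagonal unit coordinate tuple $U$ has $\|U\|_H\ge1$, and the sum of $\|\Pi U\|_H^2$ over such tuples is at most $C\dim\mathcal L\le Cp$. So at most $Cp/\kappa$ pairs are irregular.

Recall that $e^{-\tau^2/2}\le(\log p)^C/N$. For $m_1$ a large enough power of $\log p$, first-moment bounds from (15) give three events.

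1. $\chi(\mathcal A)\le\tau^2|\mathcal A|$ whenever $m_1\le|\mathcal A|\le m_0$. Indeed, the failure probability at size $m$ is at most $((\log p)^C/m)^m$.
2. $|Z_e|^2\le\chi(\{e\})\le\tau^2+C\log\log p$ for all $e$. Also, $\chi(\{e\})\le\tau^2$ for irregular $e$, and $|\mathcal T|\le m_1$.
3. $\chi(\mathcal A)\le\tau^2|\mathcal A|/(2-b^{-2}/2)$ whenever $\mathcal A$ is connected by links and $2\le|\mathcal A|\le m_0$. There are at most $N^{m/2}(C\kappa^{-2})^m$ such sets of size $m$, and each fails with probability at most $N^{-(1/2+c)m}$. For small $c_1$, the expected number of failures is at most $\eta$.

Each $2\times2$ principal block of $Q$ has trace at most 2, and hence norm at most $2-b^{-2}$. By event 3, linked pairs therefore satisfy $|Z_e|^2+|Z_{e'}|^2\le(2-c)\tau^2$. With event 2, this proves (a).

For (b), event 1 covers supports of size at least $m_1$. Split a smaller support into its components under links. Discarding the entries of $Q$ between components changes $u^\top Qu$ by a factor $1+O(\eta)$. Up to such a factor, a component $\mathcal A$ of size at least two contributes at most $\tau^2|\mathcal A|$. An irregular singleton contributes at most $\tau^2$, and a regular singleton at most $(Z_e\cdot u_e/|u_e|)_+^2$. This proves (b).

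For (c), we use Zaitsev's theorem [15] in the following form. Consider a normalized sum of $n$ iid centered vectors of fixed dimension, with bounded subexponential norm and covariance bounded below. Its probability of lying in a Borel set is at most $Ce^{-cx\sqrt n}$ plus the probability that the Gaussian vector with the same covariance lies within distance $x$ of that set. The same holds with the two vectors exchanged.

Take $x=(\log p)^2/\sqrt n$. For one regular pair, or two unlinked regular pairs, the covariance is $I+O(\kappa)$. Such a Gaussian vector can be coupled to a standard one within distance $\eta$, outside an event of probability $p^{-10}$. For $t=t(a)$ with $a\in[t_0^{-4},t_0^4]$, the one-pair and two-pair exceedance probabilities are therefore
$$(1+O(\eta))\,\mathbb P(R>t)\qquad\text{and}\qquad(1+O(\eta))\,\mathbb P(R>t)^2 .$$
The Gaussian tail formula gives $N\,\mathbb P(R>t(a))\sim at_0^2$ uniformly in this range. Linked pairs add at most $\eta$ to the second moment, by the estimate for event 3. So the number of regular exceedances has mean $(1+o(1))at_0^2$ and variance at most its mean plus $\eta$.

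Chebyshev's inequality at $O(\log\log p)$ geometrically spaced values of $a$, together with monotonicity and event 2, proves the uniform convergence. For $\mathcal E$, take event 2 together with $\Lambda(t_0^{-4})=0$. ∎

**Lemma 4.** *For every $\mu>0$ there is $t_1=C_1\sqrt{\log p}\ge2t_0$ such that every fit with $t\ge t_1$ and $\|h_t\|\le\log p$ is local and has $u=0$.*

*Proof.* Since $\rho_t(y)\ge ct\min(y,t)$, some $\delta\in(0,1/4)$ satisfies $\delta ty\le\rho_t(y)+y^2/(4b^2)$ for all $t,y>0$. Choose $C_1$ so that $\max_e|\widetilde Z_e|\le\delta t_1$.

A concave increasing function $q$ with $q(0)=0$ satisfies $q(x)-q(x')\le|x-x'|\,q(x)/x$. Applying this to each edge of $E$ gives
$$P_E(\widetilde\Omega)-P_E(\Omega)\le C\log n\,\|g_t\|\,\|U\|.$$
Now $F(\Omega)\le F(\widetilde\Omega)$ and (9) yield $\|U\|\le C\log n\,\|g_t\|$, so the fit is local.

By (6), $\|g_t\|^2\le C\log p\cdot t^2\sqrt{s/n}$, so $\|U\|=o(t)$. If $u_e\ne0$, then (13) would give $t/2\le\rho_t'(f(u_e))\le\delta t+o(t)$, which is impossible. ∎

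### Proof of Theorem 2

We first check the claims about $M$. Since $G(a)=o(a)$ at infinity, the maximum is finite and attained. As $a\downarrow0$ we have $\mathbb P(G(a)>a)\to1/2$, so Blumenthal's zero–one law gives $M>0$. A continuous Gaussian process on $[0,\infty)$ with nondegenerate increments almost surely has at most one maximizer [6, Lemma 2.6], so $a_*$ is unique.

By (10) and Lemma 3(c), a local fit with $t<t_-$ has $\|U\|^2\ge ct_0^4$. By (10), a local fit with $\|h_t\|>\log p$ has $\|U\|\ge c\log p$. In view of (7), the selected fit lies in one of the following two ranges.

*Range I: $t_-\le t\le t_1$.* Here $\|h_t\|\le\eta$. Write $t=t(a)$, and let $z_a$ have blocks $(R_e-t(a))_+v_e$. Lemma 6 below gives
$$u=\frac{z_a}{1-\mu}+o\Big(\frac{\|z_a\|}{t_0}\Big)+O(\eta).$$
With (5), (11) and Lemma 3(a), this yields
$$\Delta=\frac{G_n(a)}{1-\mu}-\frac{\|z_a\|^2}{2(1-\mu)^2}+o(1+\|z_a\|^2),\qquad G_n(a)=-\langle Y',z_a^\perp\rangle.\tag{16}$$

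*Range II: $t>t_1$ and $\|h_t\|\le\log p$.* By Lemma 4, these fits have edge set $E$ and satisfy (8). By (A3), their values of $r$ become dense in $(0,\infty)$. The largest gain in this range is therefore $(\xi_n)_+^2+o_P(1)$.

We now find the joint limit. By Lemma 3(c), in probability,
$$z_a\cdot z_{a'}=\int\log_+\frac ar\,\log_+\frac{a'}r\,d\Lambda(r)\ \to\ \int\log_+\frac ar\,\log_+\frac{a'}r\,dr.$$
The expectation bound in that lemma controls the part of the integral near zero. The limit is the covariance of $G(a)=\int_0^a\log(a/r)\,dW(r)$. In particular $\|z_a\|^2\to2a$, locally uniformly by monotonicity.

Condition on the training data. The values of $G_n$ and $\langle Y',h\rangle$ are normalized sums of iid Gaussian quadratic forms, so Lyapunov's theorem applies. The covariances of $G_n$ converge as above, because $Q_{\mathcal T\mathcal T}=I+O(\eta)$. Also, $G_n$ is uncorrelated with $\langle Y',h\rangle$, because $h\in\mathcal L$. The conditional limit law does not depend on the training data, and $\langle Y,h\rangle/\|h\|_H$ is asymptotically standard normal. Hence the finite-dimensional laws of $(G_n,\xi_n)$ converge to those of $(G,\xi)$.

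For tightness, let $w_r$ have blocks $v_e\mathbf 1\{R_e>t(r)\}$, and put $W_n(r)=-\langle Y',w_r^\perp\rangle/t_0$. Then
$$G_n(a)=\int_0^a\frac{W_n(r)}r\,dr,\qquad\mathbb E[W_n(r)^2\mathbf 1_{\mathcal E}]\le Cr\quad(r\le t_0^4).$$
So $\int_0^{a_0}r^{-3/2}W_n(r)^2\,dr=O_P(1)$ for each fixed $a_0$, and Cauchy–Schwarz gives equicontinuity on $[0,a_0]$.

The same bound gives $\mathbb E[\sup_{a'\le a}|G_n(a')|\,\mathbf 1_{\mathcal E}]\le C\sqrt a$. Summing over dyadic intervals,
$$\mathbb E\Big[\sup_{a_0\le a\le t_0^4}\frac{|G_n(a)|}a\,\mathbf 1_{\mathcal E}\Big]\le\frac C{\sqrt{a_0}}.$$
Meanwhile $\|z_a\|^2\ge\Lambda(a/\mathrm e)\ge a/3$ on $[1,t_0^4]$. Thus, for large $a_0$, the gain (16) is below $-1$ throughout $[a_0,t_0^4]$ with probability close to one.

By (A3), the grid values of $a$ become dense in $(0,\infty)$. So the best gain in Range I converges to $M_\mu$, jointly with its location and with $\xi_n$. By Brownian scaling, the limiting gain and location have the law of $(M,(1-\mu)^2a_*)$. The tie $M=\xi_+^2$ has probability zero.

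If Range II wins, then $\widehat E=E$. If Range I wins at $a$, then Lemma 6 and Lemma 3(c) give $(1+o_P(1))\,at_0^2$ false edges, and $a$ is bounded away from zero in probability. In either case $\|U\|=O_P(1)$. Since $t_0^2\sim4\log p$, the theorem follows. ∎

It remains to identify the global minimizers in Range I. Define
$$\phi_\sigma(y)=\begin{cases}\sigma y-y^2/2,&y\le\sigma,\\ \sigma^2/2,&y>\sigma.\end{cases}$$
To *round at level $\sigma$* a vector of length $y<\sigma$, stretch it to length $\sigma$ with probability $y/\sigma$, and otherwise set it to zero. Longer vectors are left unchanged. Rounding preserves the mean, and the rounded vector $x'$ of $x$ satisfies
$$\tfrac12\sigma^2\,\mathbb P(x'\ne0)+\tfrac12\,\mathbb E|x'-x|^2=\phi_\sigma(|x|).\tag{17}$$

**Lemma 5.** *Simultaneously for all feasible $\Omega$,*
$$\ell(\widetilde\Omega)-\ell(\Omega)\le\sum_{e\in\mathcal N}\Big[\phi_\tau(|u_e|)+(K+1)\log_+\frac{|u_e|}\tau\Big]+s(\log p)^C.$$

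*Proof.* Fix an off-diagonal array $\omega$ with entries in $n^{-1/2}\mathbb Z\cap[-2b,2b]$, nonzero on $m$ non-edges. Let $\Theta=\Theta(\omega)$ be as in Lemma 1. Let $\mathcal I$ consist of $J$ and the endpoints of these $m$ pairs, so $|\mathcal I|\le2(s+m)$. Outside $\mathcal I$, $\Theta$ is the identity.

Since $\Theta^{-1}$ is a correlation matrix, $(\Theta\Theta^{-1})_{ii}=1$ gives $\Theta_{ii}\le1+\sum_{j\ne i}|\omega_{ij}|$. By Hadamard's inequality, $\det\Theta^{(k)}\le C^{s+m}$.

Let $\bar D=\operatorname{diag}(X^\top X)/n$. Let $\Omega^\circ\in\mathcal L$ equal $\bar D^{1/2}\Omega^*\bar D^{1/2}$ on $\mathcal I$ and the identity elsewhere. Write $p_\Psi$ for the density of the columns $X_{\mathcal I}$ when their precision is $\Psi$, and put $\Psi(d)=d^{-1/2}\Theta_{\mathcal I}d^{-1/2}$ for diagonal $d$. Then
$$e^{\ell(\widetilde\Omega)-\bar\ell(\omega)}\le e^{\ell(\Omega^\circ)-\ell(\Theta)}=\frac{p_{\Psi(\bar D_{\mathcal I})}(X_{\mathcal I})}{p_{\Omega^*_{\mathcal I}}(X_{\mathcal I})}.$$

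Restrict to the event that all diagonal entries of $\bar D$ lie in $1\pm C\sqrt{\log p/n}$. Using polar coordinates in each column, the expectation of the last ratio on this event is at most $\int q_{\Psi(d)}(d)\,\mathrm dd$ over the corresponding box. Here $q_\Psi$ is the density of $\bar D_{\mathcal I}$ under $p_\Psi$.

Under $p_\Psi$, each column is $N(\,\cdot\,,\sigma_i^2I_n)$ given the preceding columns of the same graph, and $\prod_i\sigma_i^{-2}=\det\Psi^{(k)}$. A noncentral $\chi^2_n$ density is at most $C/\sqrt n$, so
$$q_\Psi\le\prod_k\Big[(C\sqrt n)^{|\mathcal I|}\det\Psi^{(k)}\Big].$$
Multiplying by the volume of the box bounds the expectation by $(C\log p)^{K(s+m)}$.

For $x\in\mathbb Z^K\setminus\{0\}$, put $\lambda(x)=\tau^2/2-K+(K+1)\log_+(|x|/\tau)$, and put $\lambda(0)=0$. Then $\sum_{x\ne0}e^{-\lambda(x)}\le(\log p)^C/N$. On the same event, the expectation of
$$\sum_\omega\exp\Big(\ell(\widetilde\Omega)-\bar\ell(\omega)-\sum_{e\in\mathcal N}\lambda(\sqrt n\,\omega_e)\Big)$$
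is therefore at most $(C\sqrt n\log p)^{Ks}\,(1+(\log p)^C/N)^N$. By Markov's inequality, all these arrays satisfy
$$\ell(\widetilde\Omega)-\bar\ell(\omega)\le\sum_{e\in\mathcal N}\lambda(\sqrt n\,\omega_e)+s(\log p)^C.\tag{18}$$

Given a feasible $\Omega$, round each $u_e$ at level $\tau$. Then round every off-diagonal coordinate of $\sqrt n\,\Omega$ to an adjacent integer, preserving its mean. Do this independently across pairs. By Lemma 1, applied to one pair at a time, the resulting array satisfies
$$\mathbb E\,\bar\ell(\omega)\le\ell(\Omega)+\frac n2\sum_e\mathbb E|\omega_e-\Omega_e|^2 .$$
The integer rounding adds at most $K/8$ per nonzero pair to this bound, and changes $\lambda$ by $o(1)$. On non-edges, the term $-K$ in $\lambda$ covers both. Averaging (18) and applying (17) proves the lemma. ∎

**Lemma 6.** *Let $\mu<1$ and $t_-\le t\le t_1$. The fit is local and $\|u-u^\circ\|\le\eta$, where $u^\circ_e=y_e^\circ v_e$ and, uniformly in $e$,*
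$$y_e^\circ=\frac{(R_e-t)_+}{1-\mu}\big(1+o(1/t_0)\big).$$
*If also $\|U\|\le\log\log p$, then the false edges include all $e$ with $R_e>t+\eta$ and no $e$ with $R_e<t-\eta$.*

*Proof. Localization.* We have $\rho_t'(y)\ge t-\mu y$, and $\rho_t'(y)\ge(K+1)/y$ for $y\ge\tau$. Hence
$$\rho_t(y)\ge\phi_\tau(y)+(K+1)\log_+(y/\tau)+\min(y,\tau)/t_0 .\tag{19}$$
Since $F(\Omega)\le F(\widetilde\Omega)$ and $P_E(\widetilde\Omega)\le sn^{o(1)}$, Lemma 5 gives
$$\sum_e\min(|u_e|,\tau)\le sn^{o(1)}.\tag{20}$$
Applying Cauchy–Schwarz to the pairs with $|u_e|>\tau$, we get $\sum_e|u_e|\le n^{o(1)}(s+\sqrt s\,\|U\|)$. By (9),
$$\frac{\|U\|^2}{2b^2}\le2\tau\sum_e|u_e|+P_E(\widetilde\Omega).$$
So $\|U\|^2\le sn^{o(1)}$, and the fit is local.

*Separation of the pairs.* Take any $u$ satisfying (20), and round each $u_e$ independently at the level $\tau_e$ of Lemma 3(b). Directions are preserved, so the levels are unchanged.

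By Chernoff's bound, the rounded support has more than $m_0$ pairs with probability at most $e^{-m_0}$. On that event we use $\chi(\mathcal N)\le CN\log p$, which contributes $O(\eta)$ in expectation. Otherwise Lemma 3(b) applies. Since the diagonal of $Q$ is at most 1, (17) gives
$$Z\cdot u-\tfrac12u^\top Qu\le\sum_e\phi_{\tau_e}(|u_e|)+\eta.\tag{21}$$

For local $\Omega$ in this range, $|P_E(\Omega)-P_E(\widetilde\Omega)|\le\eta\|U\|$. Also,
$$|(\widetilde Z-Z)\cdot u|\le\eta\sum_e\min(|u_e|,\tau)+\eta\|u\|^2 .$$
Use Lemma 2(a), and absorb all errors of order $\eta\|U\|^2$ by applying (21) to $(1-\eta)u$. This yields
$$F(\widetilde\Omega)-F(\Omega)\le\sum_e\Big[\phi_{\tau_e}(|u_e|)-\rho_t(f(u_e))+\eta\min(|u_e|,\tau)\Big]+\eta.\tag{22}$$
For $e\notin\mathcal T$ we have $\tau_e=\tau$. By (19), its summand is at most $-\min(|u_e|,\tau)/(2t_0)$.

*The problem for one pair.* Let $y_e^\circ=0$ if $R_e\le t$. Otherwise let $y_e^\circ$ be the positive solution of $y+\rho_t'(y)=R_e$. The left side has slope at least $1-\mu$ and equals $t+(1-\mu)y+O(y^2/t)$. Since $R_e\le t+o(1)$, the stated formula for $y_e^\circ$ follows.

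Put $\Phi_e(x)=Z_e\cdot x-|x|^2/2-\rho_t(f(x))$. We claim that
$$\Phi_e(x)\le\Phi_e(u_e^\circ)-c|x-u_e^\circ|^2\qquad(|x|\le1).\tag{23}$$
For $\nu=0$, this holds because $\Phi_e$ is $(1-\mu)$-strongly concave with maximizer $u_e^\circ$. For $\nu>0$, write $x=(x_1,x')$, listing first the coordinate at which $Z_e$ is largest in absolute value. There are two cases.

- All other coordinates of $Z_e$ are at most $\nu t/4$ in absolute value. We have $f(x)\ge|x_1|+\nu\|x'\|_1$, and $\rho_t'\ge t/2$ on $[0,\sqrt K]$. Thus $\Phi_e(x)\le\Phi_e(x_1,0)-|x'|^2/2$, and the scalar case gives (23).
- Some other coordinate exceeds $\nu t/4$ in absolute value. Since $|Z_e|\le t+o(1)$, we get $R_e\le(1-c)t$ and $u_e^\circ=0$. Also $Z_e\cdot x\le\nu R_e\|x\|_1+(1-\nu)|Z_e||x|\le tf(x)-ct|x|$, which gives (23).

Now let $e\in\mathcal T$, and consider $\phi_{\tau_e}(|u_e|)-\rho_t(f(u_e))$. If $|u_e|>1$, it is at most $-c$. Indeed, $\phi_{\tau_e}-\rho_t$ is at most $o(1)-(1-\mu)/2$ at 1 and decreases thereafter. If $|u_e|\le1$, it either equals $\Phi_e(u_e)$ or, when $\tau_e=\tau$, is at most $-(1-\mu)|u_e|^2/2$.

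Taking $x=0$ in (23) gives $\Phi_e(u_e^\circ)\ge c|u_e^\circ|^2$. In every case, therefore, the quantity is at most
$$\Phi_e(u_e^\circ)-c\min(|u_e-u_e^\circ|^2,1).$$

On the other hand, the competitor $U=(u^\circ)^\perp$ is feasible. By Lemmas 2(a) and 3(a), it improves on $F(\widetilde\Omega)$ by $\sum_{e\in\mathcal T}\Phi_e(u_e^\circ)-O(\eta)$. Global optimality and (22) thus give
$$c\sum_{e\in\mathcal T}\min(|u_e-u_e^\circ|^2,1)+\frac1{2t_0}\sum_{e\notin\mathcal T}\min(|u_e|,\tau)\le\eta .$$
Hence $\|u-u^\circ\|\le\eta$.

*The support.* Pairs with $R_e>t+\eta$ are selected, by the bound just proved. Conversely, suppose that $u_e\ne0$ and $R_e\le t$, and put $v=u_e/|u_e|$. Then $|u_e|\le\eta$ and $\|\Pi U\|\le\eta$, so (13) gives
$$\big(Z_e-(Qu^\circ)_e\big)\cdot v\ge tf(v)-\eta .$$
Since $\|Qu^\circ\|=O(\log\log p)$, this rules out $|Z_e|\le(1-c)\tau$. Lemma 3(a) then gives $(Qu^\circ)_e=O(\eta)$, so $Z_e\cdot v\ge tf(v)-\eta$.

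For $\nu=0$, this shows $R_e\ge t-\eta$. For $\nu>0$, it excludes the second case above. In the first case it forces $|v'|\le\eta$, and again $R_e\ge t-\eta$. ∎

### Proof of Theorem 3

The preceding arguments hold simultaneously for finitely many values of $\mu$, with the same $G_n$ and $\xi_n$. By the proof of Theorem 1, a fit with $\mu>1$ that satisfies the bound in (7) has edge set $E$. This proves the first claim.

By (8), the best gain among these fits and those in Range II is $(\xi_n)_+^2+o_P(1)$. By (16), the best gain in Range I over all $\mu<1$ in $\mathcal M$ converges to $\max M_\mu$, jointly with $\xi_n$. The comparison in the proof of Theorem 2 gives the stated limit.

Finally, $M_{1-2^{-j}}\ge2^jG(4^{-j})-1$, and each $2^jG(4^{-j})$ is $N(0,2)$. Their upper limit exceeds any given number with positive probability, and hence almost surely by Blumenthal's law. So $\max_{j\le m}M_{1-2^{-j}}\to\infty$ almost surely, which proves the last claim. ∎
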